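# The Mean Squared Error of a Smoothing Spline and the Fisher Information of the Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nychka (1986) found a consistent estimate of the mean squared error of a cross validated smoothing spline of order $m$. He assumed that the regression function has $2m$ derivatives and satisfies natural boundary conditions. We ask whether any estimate is consistent under the hypothesis on which the spline is built, $f\in W_2^m$.

Take $m\ge2$, regularly distributed knots and errors with bounded fourth moments, and exclude polynomials of degree less than $m$. If the estimate must tolerate vanishing perturbations of the error distribution, then it exists if and only if that distribution has infinite Fisher information. For normal, logistic or double exponential errors there is none, even when the distribution is fixed and known.

In the same setting we find the exact asymptotic minimax probability, over a Sobolev ball, of overestimating or underestimating the mean squared error by a given margin. It depends on the errors only through their Fisher information and is attained without knowing their distribution.

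**Subject Classification:** Primary 62G08, Secondary 62C20, 62G15

**Key Words and Phrases:** Smoothing spline, loss estimate, cross validation, Fisher information, exact minimax constant.

## 1. Introduction

We observe
$$Y_{kn}=f(t_{kn})+e_{kn},\qquad k=1,\dots,n,$$
at knots $0\le t_{1n}<\dots<t_{nn}\le1$, with independent, identically distributed errors of mean zero. Fix $m\ge2$ and write
$$J(h)=\int_0^1(h^{(m)})^2dt,\qquad \|h\|_n^2=\frac1n\sum_k h(t_{kn})^2 .$$
The smoothing spline $f_\lambda$ minimizes $n^{-1}\sum(Y_{kn}-h(t_{kn}))^2+\lambda J(h)$ over $W_2^m=W_2^m[0,1]$. Its values at the knots are $A(\lambda)Y$. Let $\hat\lambda$ minimize the generalized cross validation function
$$V(\lambda)=\frac{n^{-1}|(I-A(\lambda))Y|^2}{(1-n^{-1}\operatorname{tr}A(\lambda))^2}$$
over $[\lambda_n,\infty]$, where $\lambda_n=n^{-4m/5}$. Put
$$T_n(\lambda)=\|f_\lambda-f\|_n^2,\quad R_n(\lambda)=E\,T_n(\lambda),\quad T_n=T_n(\hat\lambda),\quad R_n=\min_{\lambda\ge\lambda_n}R_n(\lambda).$$
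An estimate $\tilde T_n$ is *consistent at* $f$ if $\tilde T_n/T_n\to1$ in probability.

Wahba (1983) conjectured that the mean posterior variance of the spline is close to $R_n$ whenever $f\in W_2^m$. Nychka (1986, 1990) showed that a known multiple of it gives a consistent estimate on the smaller class
$$\mathcal S=\{f\in W_2^{2m}:\ f^{(j)}(0)=f^{(j)}(1)=0,\ m\le j<2m\},$$
provided $J(f)>0$. His argument rests on the approximation
$$V(\hat\lambda)\approx S_n^2+T_n,\qquad S_n^2=\frac1n\sum_k e_{kn}^2,$$
which turns the problem into that of estimating $S_n^2$. He regarded the boundary conditions as the main weakness of the result.

Our question is whether *any* estimate is consistent on all of
$$\mathcal W=\{f\in W_2^m:\ J(f)>0\}.$$
Rates of convergence cannot decide this. The number
$$r_n=n^{-4m/(4m+1)}$$
is the order of $T_n$ on $\mathcal S\cap\mathcal W$. It is also the order of the error made in estimating $S_n^2$ on a ball of $W_2^m$. The answer therefore depends on constants, and these involve the error distribution.

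The errors have distribution $F_n$, with mean zero and bounded fourth moments, and $F_n$ converges weakly to a nondegenerate $F$. The usual model is $F_n=F$. The knots are nonrandom and follow a smooth positive density $g$. These are conditions (F1) and (F2) of Section 2. Random knots are covered by conditioning on them.

The Fisher information of $F$ is
$$\mathcal I=\mathcal I(F)=\sup_{\psi\in C_c^\infty(\mathbb R)}\Big\{2\int\psi'\,dF-\operatorname{Var}_F\psi\Big\}.\tag{1.1}$$
By Huber (1964) it equals $\int p'^2/p$ if $F$ has an absolutely continuous density $p$, and is infinite otherwise. (Huber maximizes $(E\psi')^2/E\psi^2$. Rescaling $\psi$ and subtracting a slowly truncated constant gives (1.1).) It is infinite for uniform, triangular, centered exponential and discrete errors.

The negative results use a smoothness condition, (F3). It holds with $F_n=F$ for normal, logistic and double exponential errors. For every $F$ with $\mathcal I<\infty$ it holds with $F_n=F*N(0,(\log n)^{-2})$.

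**Theorem 1.1.** *Assume (F1) and (F2).*

a) *There is an estimate, computed from the data and $m$ alone, which is consistent at every $f\in\mathcal W$ whenever $\mathcal I=\infty$.*

b) *Suppose $\mathcal I<\infty$ and (F3) holds. Let $\tilde T_n$ be any estimate, possibly using knowledge of $F_n$, that is consistent at every $f\in\mathcal S\cap\mathcal W$. Then for every $f$ in a dense $G_\delta$ subset of $W_2^m$, $\tilde T_n/T_n\to0$ in probability along a subsequence.*

c) *There is a second estimate, computed from the data and $m$ alone, which for any value of $\mathcal I$ is consistent at every $f\in\mathcal W$ lying in $W_2^s$ for some $s>m$.*

*In each part $T_n$ may be replaced by $R_n$.*

So an estimate that is consistent on $\mathcal W$ along every sequence $F_n\to F$ allowed by (F1) exists exactly when $\mathcal I(F)=\inf ty$. We make no claim for a single known $F$ that has finite information and fails (F3).

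The next theorem gives the constant behind this dichotomy. Fix $a,\rho>0$, and for an estimate $\tilde T_n$ define
$$\mathcal P_n(\tilde T_n)=\sup_{J(f)\le\rho^2}\max\big\{P_f(\tilde T_n-T_n>ar_n),\ P_f(\tilde T_n-T_n<-ar_n)\big\}.$$
Let $\Phi$ be the standard normal distribution function, $\gamma=\pi^{-1}\int_0^1g^{1/2m}dt$, and
$$z=a\,\mathcal I\,\Big[\frac{2m+1}{(4m+1)\gamma}\Big]^{1/2}\Big[\frac{2a}{(4m+1)\rho^2}\Big]^{1/4m}.\tag{1.2}$$

**Theorem 1.2.** *Assume (F1) and (F2).*

a) *There is an estimate, computed from the data, $m$, $a$ and $\rho$ alone, for which $\limsup\mathcal P_n\le\Phi(-z)$. The bound is zero if $\mathcal I=\infty$.*

b) *Under (F3), every estimate has $\liminf\mathcal P_n\ge\Phi(-z)$.*

*Both parts also hold for the estimation of $S_n^2$ in place of $T_n$.*

At a fixed error probability, the best margin is smaller than for normal errors of the same variance $\sigma^2$ by the factor $(\sigma^2\mathcal I)^{4m/(4m+1)}$. For a cubic spline and double exponential errors this factor is $2^{8/9}$. By contrast, $R_n$ depends on the errors only through their variance.

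The closest later work concerns confidence balls. Juditsky and Lambert-Lacroix (2003), Cai and Low (2006) and Robins and van der Vaart (2006) identify $r_n$, up to constant factors, as the accuracy with which a squared loss can be bounded on a smoothness ball of order $m$. The same exponent appears in the variance estimate of Hall and Marron (1990). Theorem 1.1c) is what these rates lead one to expect, and we include it to show that $W_2^m$ is the borderline. Szabó, van der Vaart and van Zanten (2015) construct fixed functions that mislead a particular empirical Bayes procedure along a subsequence. They and Sniekers and van der Vaart (2015) recover coverage, after inflating the radius, under a condition on the tail of $f$. Theorem 1.1a), b) and Theorem 1.2 appear to be new.

Several ingredients are borrowed.

- A quadratic statistic in the residuals from an independent fit is the device of Robins and van der Vaart (2006).
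- Our weights, and the Gaussian testing constant underlying (1.2), are due to Ermakov (1990). See also Donoho and Nussbaum (1990).
- The prior with random signs follows Ingster (1993), and the criterion with two separate tails follows Huber (1968).
- Estimating a score from a small subsample follows Stone (1975) and Bickel (1982). Cox (1985) fits a score by a criterion like (1.1).
- The use of second moments in Lemma 5.2 is that of Janson (1995).

Section 2 defines the estimates and states a general expansion for them. It is proved in Section 4 from the lemmas of Section 3. Section 5 contains the lower bounds, and the Appendix verifies (F3).

## 2. General Theorem

Write $L=\log n$, and let $G_n$ be the empirical distribution function of the knots.

**(F1)** $F_n$ has mean zero, $\sup_n\int x^4dF_n<\infty$, and $F_n$ converges weakly to a nondegenerate $F$.

**(F2)** The knots are distinct and nonrandom, and $\sup|G_n-G|=O(n^{-1/2}L)$, where $G$ has a strictly positive density $g\in C^\infty[0,1]$.

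**(F3)** $F_n$ has a positive, absolutely continuous density $p_n$, and $\mathcal I(F_n)\to\mathcal I<\infty$. For some $C$ and all large $n$,
$$\int\frac{[p_n(x-y)-p_n(x)+yp_n'(x)]^2}{p_n(x)}\,dx\le L^C|y|^3\qquad\text{when }|y|\le1/L.$$

Almost every random sample from $G$ satisfies (F2). Condition (F3) is used only in Section 5.

Any set of $n$ knots has a Demmler–Reinsch (1975) basis. It consists of natural splines $\varphi_1=1,\varphi_2,\dots,\varphi_n$, orthonormal for $\|\cdot\|_n$ and orthogonal for $J$, with
$$J(\varphi_j)=\mu_j,\qquad 0=\mu_1=\dots=\mu_m<\mu_{m+1}\le\dots\le\mu_n.$$
The eigenvalues of $A(\lambda)$ in this basis are $a_j=(1+\lambda\mu_j)^{-1}$. Since the natural spline is the interpolant with least $J$,
$$\sum_j\mu_j\langle h,\varphi_j\rangle_n^2\le J(h),\qquad h\in W_2^m.\tag{2.1}$$

Call the observations whose index is divisible by $\lceil L\rceil$ the *pilot sample*, and let $n_1$ be its size. The others form the *main sample*. The estimate depends on a number $\ell>0$ and is built in four steps.

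1. In the pilot sample, let $\Pi$ project onto the first $k_1=\lceil n_1^{2/(4m+1)}\rceil$ basis vectors, and put
$$\hat\Sigma_1=\frac{n_1}{n_1-k_1}|(I-\Pi)Y|^2 .$$

2. Let $\tilde f$ be the spline fitted to the pilot sample with $\tilde\lambda=n^{-2m/(2m+1)}L^2$. Form the residuals $X_k=Y_{kn}-\tilde f(t_{kn})$ for all $k$.

3. Fix a sequence $\psi_1=0,\psi_2,\dots$ that is dense in $C_c^\infty(\mathbb R)$ for the norm $\sup|\psi|+\sup|\psi'|$. The candidates are those $\psi_i$, $i\le L$, for which $|\psi_i|$, $|\psi_i'|$ and $|\psi_i''|$ are bounded by $L$. For each candidate, let $\hat\beta$ be the mean of $\psi_i'(X_k)$ and $\hat\omega^2$ the variance of $\psi_i(X_k)$ over the pilot sample. Select a candidate $\psi$ that maximizes $2\hat\beta-\hat\omega^2$.

4. In the basis of the main sample, let $W$ be the symmetric matrix with eigenvalues $w_1=0$ and $w_j=(1-\ell r_n\mu_j)_+$ for $j\ge2$. Using only the main residuals, put
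$$\hat\Sigma_2=\sum_k(X_k-\bar X)^2-\frac{\psi(X)^TW\psi(X)-\hat\omega^2\operatorname{tr}W}{\hat\beta^2}.\tag{2.2}$$
Omit the fraction if $\hat\beta=0$.

Finally, set
$$\hat S_n^2=(\hat\Sigma_1+\hat\Sigma_2)/n,\qquad \hat T_n=V(\hat\lambda)-\hat S_n^2,\qquad \kappa(\ell)^2=\frac{16m^2\gamma\,\ell^{-1/2m}}{(2m+1)(4m+1)}.$$

**Theorem 2.1.** *Assume (F1) and (F2). Let $f$ depend on $n$ in any way that keeps $J(f)$ bounded, and let $\ell$ be a positive constant or $\ell=L^{1/2}$. Then*

2.1a) $V(\hat\lambda)-S_n^2-T_n=o_p(r_n)$.

2.1b) $(\hat S_n^2-S_n^2)/r_n=b_n-U_n+o_p(1)$, *where $b_n\ge0$. Given the pilot sample, the law of $U_n$ is at Lévy distance $o_p(1)$ from $N(0,\kappa(\ell)^2v_n^2)$. Here $v_n$ is a function of the pilot sample, and*
$$1/\mathcal I(F_n)-o_p(1)\le v_n\le1/\mathcal I+o_p(1).$$

2.1c) *For constant $\ell$ we have $b_n\le\ell J(f)+o_p(1)$, and $b_n=o_p(1)$ if $f$ is fixed. For $\ell=L^{1/2}$ we have $b_n=o_p(1)$ if $f$ is a fixed member of $W_2^s$, $s>m$.*

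In particular, if $F_n=F$ and both $\ell$ and $f\in W_2^m$ are fixed, then $(\hat T_n-T_n)/r_n$ converges in distribution to $N(0,\kappa(\ell)^2/\mathcal I^2)$. This variance can be made as small as we please by increasing $\ell$. Under (F3), Theorem 1.1b) shows that no estimate makes it zero for all $f$.

## 3. Preliminary Results

The hypotheses of Theorem 2.1 are in force throughout this section. Positive constants $c,C$ may change from line to line, and inequalities are asserted for large $n$. We write $O_p^*(x_n)$ for $O_p(x_nL^C)$. Put
$$\sigma_n^2=\operatorname{Var}e_{kn},\qquad d_n=nr_n=n^{1/(4m+1)},\qquad \zeta_n=n^{-(2m-1)/(4m+2)}.$$
Then $r_n^{-1/2m}=d_n^2$, and $\zeta_nd_n\le n^{-1/6}$ because $m\ge2$. We often use the bound $\operatorname{Var}(e^TMe)\le C\operatorname{tr}M^2$ for symmetric $M$, which follows from (F1).

**Lemma 3.1.** *The following hold for the full sample and for each subsample, with its own norm, size and eigenvalues. Uniformly in $\lambda\in[\lambda_n,1]$ and $h\in W_2^m$,*
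$$\|h\|_n^2+\lambda J(h)=(1+o(1))\Big[\int h^2dG+\lambda J(h)\Big],\tag{3.1}$$
$$\sup h^2\le C\lambda^{-1/2m}[\|h\|_n^2+\lambda J(h)],\qquad A(\lambda)_{kk}\le C\lambda^{-1/2m}/n.\tag{3.2}$$
*For $j>m$ and $\lambda\ge\lambda_n$,*
$$\mu_j\ge cj^{2m},\qquad \operatorname{tr}A(\lambda)\asymp\operatorname{tr}A(\lambda)^2\asymp1+\lambda^{-1/2m}.\tag{3.3}$$
*With the weights $w_j$ defined as in Step 4,*
$$2\sum w_j^2\sim\kappa(\ell)^2d_n^2,\qquad \sum w_j^2\Big/\sum w_j\to\frac{4m}{4m+1}.\tag{3.4}$$

*Proof.* The empirical distribution function of either subsample differs from $G_n$ by $O(L/n)$. So each of the three has discrepancy $D=O(n^{-1/2}L)$ from $G$.

For $\lambda\le1$ the Sobolev interpolation inequality gives
$$\int|(h^2)'|\,dt\le2\|h\|_{L^2}\|h'\|_{L^2}\le C\lambda^{-1/2m}\Big[\int h^2dG+\lambda J(h)\Big].$$
Integration by parts bounds $|\,\|h\|_n^2-\int h^2dG|$ by $D\int|(h^2)'|$. Since $D\lambda_n^{-1/2m}\to0$, (3.1) follows. The first part of (3.2) follows from $\sup h^2\le\int h^2+\int|(h^2)'|$. For the second, apply the first to $h=\sum_ja_j\varphi_j(t_{kn})\varphi_j$, for which
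$$h(t_{kn})=\|h\|_n^2+\lambda J(h)=nA(\lambda)_{kk}.$$

Let $\bar\mu_j$ be the eigenvalues of $J$ relative to $\int h^2dG$. They satisfy $\bar\mu_j\sim(j/\gamma)^{2m}$ (Naimark 1967). The $j$th min–max value of $\lambda J(h)/[\|h\|_n^2+\lambda J(h)]$ on $W_2^m$ is $\lambda\mu_j/(1+\lambda\mu_j)$. Using (3.1) with $\lambda=j^{-2m}$ shows that $\mu_j/\bar\mu_j\to1$ uniformly for $m<j\le n^{2/5}$. This gives (3.4), because
$$\int_0^1(1-x^{2m})dx=\frac{2m}{2m+1},\qquad \int_0^1(1-x^{2m})^2dx=\frac{8m^2}{(2m+1)(4m+1)}.$$

For $i\le n$, cut $[0,1]$ into at most $2i$ intervals, each of length at most $1/i$ and holding at most $2n/i$ knots. If $h,\dots,h^{(m-1)}$ vanish at every left endpoint, Taylor's formula gives $\|h\|_n^2\le2i^{-2m}J(h)$. These are at most $2mi$ linear conditions, so $\mu_{2mi+1}\ge i^{2m}/2$. Together with the previous paragraph this proves (3.3). ∎

**Lemma 3.2.** *For any of the three samples, let $u=f-Ef_\lambda$ with $\lambda\in[\lambda_n,1]$. Then $J(u)\le J(f)$ and $\|u\|_n^2\le\lambda J(f)$. If $f\in\mathcal S$, then*
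$$\|u\|_n^2+\lambda J(u)\le C\lambda^2\|f^{(2m)}\|_{L^2}^2.\tag{3.5}$$
*For fixed $f\in W_2^m$, $J(u)\to0$ as $\lambda\to0$. If $f\in W_2^s$ with $s>m$, then $J(u)=O(\lambda^\theta)$ for some $\theta>0$.*

*Proof.* The normal equations, tested against $u$, give
$$\|u\|_n^2+\lambda J(u)=\lambda\int f^{(m)}u^{(m)}dt.$$
The first two bounds follow by Cauchy–Schwarz. For $f\in\mathcal S$ the right side equals $(-1)^m\lambda\int f^{(2m)}u\,dt$, and (3.1) gives (3.5).

Since $u$ is linear in $f$, every $f_0\in\mathcal S$ yields
$$J(u)^{1/2}\le J(f-f_0)^{1/2}+C\lambda^{1/2}\|f_0^{(2m)}\|_{L^2}.$$
The class $\mathcal S$ is dense in $W_2^m$, because it contains each $f_0$ with $f_0^{(m)}\in C_c^\infty(0,1)$. Hence $J(u)\to0$.

For the last assertion we may take $s<m+\frac12$. The extension of $f^{(m)}$ by zero then belongs to $W_2^{s-m}(\mathbb R)$, so a translation by $x$ changes it by $O(|x|^{s-m})$ in $L^2$. In particular its norm within $2\epsilon$ of the endpoints is $O(\epsilon^{s-m})$. Delete that part and convolve with a mollifier of radius $\epsilon$ to obtain $f_0^{(m)}$. The bound above becomes $C(\epsilon^{s-m}+\lambda^{1/2}\epsilon^{-m})$. Take $\epsilon=\lambda^{1/4m}$. ∎

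The next lemma is a quantitative form of the optimality of cross validation (Speckman 1985, Li 1986).

**Lemma 3.3.** *Statement 2.1a) holds. For fixed $f\in\mathcal W$ we have $R_n\ge cr_n$ and $T_n/R_n\to1$ in probability. For fixed $f\in\mathcal S$ we have $R_n=O(r_n)$.*

*Proof.* Write $A=A(\lambda)$ and $R=R_n(\lambda)=n^{-1}[\,|(I-A)f|^2+\sigma_n^2\operatorname{tr}A^2]$. Define
$$Q_1=e^TAe-\sigma_n^2\operatorname{tr}A,\quad Q_2=e^TA^2e-\sigma_n^2\operatorname{tr}A^2,\quad Q_3=e^T(I-A)f,\quad Q_4=e^TA(I-A)f.$$
From $\lambda\,dA/d\lambda=-A(I-A)$ and (3.3),
$$EQ_i^2\le CnR,\qquad E(\lambda\,dQ_i/d\lambda)^2\le C\min(1,\lambda^{-2})\,nR.$$

Divide $[\lambda_n,1]$ into $O(L)$ dyadic blocks and add the block $[1,\infty]$. On each block $R$ varies by a bounded factor. Bound $\sup|Q_i|$ on a block by its value at the left endpoint plus $\int|dQ_i/d\lambda|\,d\lambda$. Minkowski's inequality gives $E\sup Q_i^2/(nR)\le C$ on each block. Summing over blocks,
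$$\sup_{\lambda\ge\lambda_n}Q_i^2/(nR)=O_p(L).$$

Put $x=n^{-1}\operatorname{tr}A$, so that $x\le C\min(n^{-3/5},R)$. We have $T_n(\lambda)-R=(Q_2-2Q_4)/n$ and
$$(1-x)^2V(\lambda)=S_n^2+T_n(\lambda)-2\sigma_n^2x-2(Q_1-Q_3)/n.$$
Therefore
$$V(\lambda)-S_n^2-T_n(\lambda)=2x(S_n^2-\sigma_n^2)+O\big(x^2(1+S_n^2)+xT_n(\lambda)+(|Q_1|+|Q_3|)/n\big).$$
Since $S_n^2-\sigma_n^2=O_p(n^{-1/2})$, it follows that, uniformly in $\lambda$,
$$|T_n(\lambda)-R|+|V(\lambda)-S_n^2-T_n(\lambda)|\le O_p(1)\big[(RL/n)^{1/2}+n^{-3/5}R\big].\tag{3.6}$$

With probability tending to one, the right side is at most $R/2+O_p(L/n)$. Thus $R_n(\hat\lambda)\le3R_n+O_p(L/n)$, which is $O_p(n^{-2m/(2m+1)})$ by Lemma 3.2 and (3.3). At $\hat\lambda$ the right side of (3.6) is then $O_p^*(n^{-1+1/(4m+2)})=o_p(r_n)$. This is 2.1a).

For fixed $f\in\mathcal W$, the distance in $\|\cdot\|_n$ from $f$ to the polynomials of degree less than $m$ stays away from zero. Hence by (3.3),
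$$R\ge c\min(\lambda,1)^2+c\lambda^{-1/2m}/n\ge cr_n.$$
The right side of (3.6) is then uniformly $o_p(R)$, so $T_n/R_n\to1$. For $f\in\mathcal S$, use (3.5) with $\lambda=r_n^{1/2}$. ∎

Let $\Delta=f-\tilde f$. For the selected $\psi$, put
$$\beta=\int\psi'dF_n,\qquad \omega^2=\operatorname{Var}_{F_n}\psi,\qquad v_n=\omega^2/\beta^2.$$
All four depend on the data only through the pilot sample.

**Lemma 3.4.** *With $u=f-E\tilde f$,*
$$\hat\Sigma_1-\sum_{\rm pilot}e_{kn}^2=o_p(d_n),\tag{3.7}$$
$$J(\Delta)^{1/2}\le J(u)^{1/2}+O_p(L^{-1/2}),\qquad \sum_{\rm main}\Delta(t_{kn})^2=O_p^*(n^{1/(2m+1)}),\tag{3.8}$$
$$\sup|\Delta|+|\hat\beta-\beta|+|\hat\omega^2-\omega^2|=O_p^*(\zeta_n).\tag{3.9}$$
*If $0<\mathcal I'<\mathcal I$, then with probability tending to one*
$$\beta\ge\mathcal I'/2,\qquad 1/\mathcal I(F_n)\le v_n\le1/\mathcal I'.\tag{3.10}$$

*Proof.* In the pilot sample, (2.1) and (3.3) give $|(I-\Pi)f|^2\le Cn_1k_1^{-2m}\le Ck_1^{1/2}$. The cross term $e^T(I-\Pi)f$ is therefore $O_p(k_1^{1/4})$. Both $e^T\Pi e$ and $(k_1/n_1)|e|^2$ equal $k_1\sigma_n^2+O_p(k_1^{1/2})$. So the left side of (3.7) is $O_p(k_1^{1/2})$, which is $o_p(d_n)$ because $n_1/n\to0$.

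The random part $h=\tilde f-E\tilde f$ satisfies
$$E[\|h\|_{n_1}^2+\tilde\lambda J(h)]=\sigma_n^2\operatorname{tr}A(\tilde\lambda)/n_1\le C\tilde\lambda/L.$$
This proves the first part of (3.8). With Lemma 3.2 it also gives $\|\Delta\|_{n_1}^2+\tilde\lambda J(\Delta)=O_p(\tilde\lambda)$. By (3.1) the same bound holds in the norm of the main sample, which completes (3.8). By (3.2), $\sup|\Delta|=O_p^*(\zeta_n)$.

Replacing $X_k=e_{kn}+\Delta(t_{kn})$ by $e_{kn}$ changes $\hat\beta$ and $\hat\omega^2$ by at most $CL^2\sup|\Delta|$. There are at most $L$ candidates, so by Chebyshev's inequality the remaining sampling error is $O_p^*(n^{-1/2})$ for all of them at once. This proves (3.9), uniformly over the candidates.

By (1.1), some fixed $\psi_i$ has $2\int\psi_i'dF-\operatorname{Var}_F\psi_i>\mathcal I'$. It is eventually a candidate, and this expression is continuous under weak convergence. Hence the selected function has $2\beta-\omega^2\ge\mathcal I'$ with probability tending to one. Finally,
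$$2\beta-\omega^2\le\beta^2/\omega^2\le\mathcal I(F_n),$$
where the second inequality is (1.1) applied to multiples of $\psi$. ∎

**Lemma 3.5.** *Let $\xi_k$ be independent and identically distributed over the main sample, with mean zero, variance $v\le C$ and $|\xi_k|\le CL$. Their law may vary with $n$. Then the Lévy distance between the law of $(\xi^TW\xi-v\operatorname{tr}W)/d_n$ and $N(0,\kappa(\ell)^2v^2)$ tends to zero.*

*Proof.* Since $0\le W\le A(\ell r_n)$, (3.2) gives $\sum W_{kk}^2\le Cd_n^4/n$. The diagonal terms therefore contribute $o_p(1)$. By (3.4), the sum of the other terms, divided by $d_n$, has variance $(1+o(1))\kappa(\ell)^2v^2$. This settles any subsequence along which $v\to0$, so suppose that $v$ stays away from zero.

We use the following case of de Jong (1987, Theorem 5.2). Consider a quadratic form with symmetric matrix $M$, zero diagonal and variance $\tau^2$, in independent standardized variables bounded by $K$. It is asymptotically normal if
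$$K^4\max_i\sum_jM_{ij}^2/\tau^2\to0\qquad\text{and}\qquad \|M\|_{\rm op}/\tau\to0.$$
Here $K=O(L)$, $\|M\|_{\rm op}\le2$ and $\tau\ge cd_n/L$, so both conditions hold. ∎

## 4. Proof of Theorem 2.1

Part 2.1a) was proved in Lemma 3.3. For 2.1b), condition on the pilot sample and work on the event (3.10). All vectors below are indexed by the main sample. Put
$$\xi_k=\frac{\psi(e_{kn})-\int\psi\,dF_n}{\beta},\qquad \eta_k=\frac{\psi(e_{kn}+\Delta_k)-\psi(e_{kn})}{\beta}-\Delta_k.$$
Then $\psi(X)/\beta$ differs from $\xi+\Delta+\eta$ by a constant vector, which $W$ annihilates.

The $\eta_k$ are conditionally independent, with $|\eta_k|\le CL|\Delta_k|$ and $|E\eta_k|\le CL\Delta_k^2$. Hence
$$E\,\eta^TW\eta\le\sum(E\eta_k)^2+\sum W_{kk}\operatorname{Var}\eta_k\le CL^2\sup\Delta^2\,(|\Delta|^2+\operatorname{tr}W).$$
By (3.4), (3.8) and (3.9),
$$\eta^TW\eta=O_p^*(\zeta_n^2d_n^2),\qquad (\xi+\Delta)^TW(\xi+\Delta)=O_p^*(d_n^2).$$
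By Cauchy–Schwarz, dropping $\eta$ changes the fraction in (2.2) by $O_p^*(\zeta_nd_n^2)=o_p(d_n)$. By (3.9), the same bound covers the replacement of $\hat\beta,\hat\omega^2$ by $\beta,\omega^2$. The cross term satisfies
$$\xi^TW\Delta=O_p(|\Delta|)=O_p^*(n^{1/(4m+2)})=o_p(d_n).$$
The fraction in (2.2) therefore equals
$$\Delta^TW\Delta+\xi^TW\xi-v_n\operatorname{tr}W+o_p(d_n).\tag{4.1}$$

The cross term between $e$ and $\Delta-\bar\Delta$ is bounded in the same way, and $n\bar e^2=O_p(1)$. So
$$\sum(X_k-\bar X)^2=\sum e_{kn}^2+|\Delta-\bar\Delta|^2+o_p(d_n).\tag{4.2}$$
Combining (3.7), (4.1) and (4.2) gives the expansion in 2.1b), with
$$b_n=\frac{|\Delta-\bar\Delta|^2-\Delta^TW\Delta}{d_n},\qquad U_n=\frac{\xi^TW\xi-v_n\operatorname{tr}W}{d_n}.$$
Lemma 3.5 holds for arbitrary sequences of laws, so it applies uniformly over the possible choices of $\psi$. With (3.10), this proves the statements about $U_n$ and $v_n$.

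For $j\ge2$ we have $0\le1-w_j\le\ell r_n\mu_j$. Thus (2.1) gives $0\le b_n\le\ell J(\Delta)$, and 2.1c) follows from (3.8) and Lemma 3.2. ∎

We can now deduce the positive results. By 2.1a) and 2.1b),
$$(\hat T_n-T_n)/r_n=U_n-b_n+o_p(1).\tag{4.3}$$

*Proof of Theorem 1.1a) and c).* For a), take $\ell=1$, and note that $v_n=o_p(1)$ when $\mathcal I=\infty$. For c), take $\ell=L^{1/2}$, so that $\kappa(\ell)\to0$. In both cases $U_n$ and $b_n$ are $o_p(1)$. Lemma 3.3 turns (4.3) into consistency. It also allows $T_n$ to be replaced by $R_n$ throughout the theorem. ∎

*Proof of Theorem 1.2a).* Take $\ell=2a/[(4m+1)\rho^2]$ and use the estimate $\hat T_n+\ell\rho^2r_n/2$. Along any sequence with $J(f)\le\rho^2$, its error divided by $r_n$ lies within $a/(4m+1)+o_p(1)$ of $U_n$. Each tail probability therefore has upper limit at most
$$\Phi\Big(-\frac{4m}{4m+1}\,\frac{a\,\mathcal I}{\kappa(\ell)}\Big)=\Phi(-z).\tag{4.4}$$
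For $S_n^2$, use $\hat S_n^2-\ell\rho^2r_n/2$. ∎

## 5. Lower Bounds When the Information Is Finite

Assume (F1)–(F3), and fix constants $a,\ell>0$. In this section $\varphi_j$, $\mu_j$ and $w_j$ refer to the full sample. For a vector $\varepsilon$ of signs define
$$h_\varepsilon=\sum_j\varepsilon_j\theta_j\varphi_j,\qquad \theta_j^2=2ar_nw_j\Big/\sum_iw_i.$$
Since $\ell r_n\mu_jw_j=w_j-w_j^2$, (3.4) and (3.2) give, for every $\varepsilon$,
$$\|h_\varepsilon\|_n^2=2ar_n,\qquad J(h_\varepsilon)\to\frac{2a}{(4m+1)\ell},\qquad \sup|h_\varepsilon|\le Cd_n^{1-2m}.\tag{5.1}$$

Fix $f_0\in W_2^m$. Let $P_0$ be the law of the data under $f_0$, and let $P_1$ be the uniform mixture of the laws under $f_0+h_\varepsilon$. Put
$$\Lambda_n=\frac{dP_1}{dP_0},\qquad \delta=\frac{4m}{4m+1}\,\frac{2a\,\mathcal I}{\kappa(\ell)}.$$

**Lemma 5.1.** $\limsup E_0\Lambda_n^2\le e^{\delta^2}$.

*Proof.* By (F3), $p_n(\cdot-y)/p_n-1$ is within $L^C|y|^{3/2}$ of $-yp_n'/p_n$ in $L^2(p_n)$. So for $|y|,|y'|\le1/L$,
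$$\int\frac{p_n(x-y)p_n(x-y')}{p_n(x)}dx\le\exp\big\{\mathcal I(F_n)yy'+L^C|yy'|(|y|^{1/2}+|y'|^{1/2})\big\}.$$
Take $y=h_\varepsilon(t_{kn})$ and $y'=h_{\varepsilon'}(t_{kn})$, and multiply over $k$. By (5.1), the remainders in the exponent sum to $O(L^Cd_n^{3/2-m})=o(1)$. Averaging over independent $\varepsilon$ and $\varepsilon'$ gives
$$E_0\Lambda_n^2\le e^{o(1)}\prod_j\cosh\big(n\mathcal I(F_n)\theta_j^2\big)\le\exp\Big\{\tfrac12n^2\mathcal I(F_n)^2\sum_j\theta_j^4+o(1)\Big\}.$$
The exponent converges to $\delta^2$ by (3.4). ∎

**Lemma 5.2.** *Let $f_0=0$. For any sequence of tests of $P_0$ against $P_1$, the sum of the two error probabilities has lower limit at least $2\Phi(-\delta/2)$.*

*Proof.* Compute $\hat S_n^2$ with the present value of $\ell$, and consider the statistic
$$H_n=\frac{\mathcal I}{\kappa(\ell)}\cdot\frac{n^{-1}|Y|^2-\hat S_n^2}{r_n}.$$
Under (F3), Theorem 2.1 gives $v_n\to1/\mathcal I$ in probability. Under $P_0$ we have $n^{-1}|Y|^2=S_n^2$ and $b_n=o_p(1)$, so $H_n$ converges in law to a standard normal variable $Z$.

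Under any sequence of alternatives $h_\varepsilon$,
$$n^{-1}|Y|^2=S_n^2+2ar_n+o_p(r_n),\qquad b_n\le\frac{2a}{4m+1}+o_p(1).$$
Hence $H_n\ge\delta+Z_n+o_p(1)$, where $Z_n=\mathcal IU_n/\kappa(\ell)$ converges in law to $Z$.

Let $q(x)=\exp(\delta x-\delta^2/2)$ and $q_M=\min(q,M)$. Because $q_M$ is bounded, continuous and increasing,
$$\liminf E_0[\Lambda_nq_M(H_n)]\ge Eq_M(Z+\delta)=E[q(Z)q_M(Z)].$$
Since $Eq(Z)^2=e^{\delta^2}$, Lemma 5.1 now gives
$$\limsup E_0[\Lambda_n-q_M(H_n)]^2\le E[q(Z)-q_M(Z)]^2.$$
The right side tends to zero as $M\to\infty$. So $\Lambda_n$ converges in law to $q(Z)$ under $P_0$. The sum of the error probabilities of any test is at least $E_0\min(1,\Lambda_n)$, which converges to $E\min(1,q(Z))=2\Phi(-\delta/2)$. ∎

*Proof of Theorem 1.2b).* Use the construction above with $f_0=0$, with some $a'>a$ in place of $a$, and with $\ell>2a'/[(4m+1)\rho^2]$. By (5.1), all the alternatives eventually satisfy $J(h_\varepsilon)\le\rho^2$.

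Given an estimate $\tilde S_n^2$, reject $P_0$ when $n^{-1}|Y|^2-\tilde S_n^2>a'r_n$. Under $P_0$, rejection means that $\tilde S_n^2-S_n^2<-a'r_n$. Under $h_\varepsilon$, acceptance implies $\tilde S_n^2-S_n^2\ge a'r_n-o_p(r_n)$, uniformly in $\varepsilon$. By Lemma 5.2, $\liminf\mathcal P_n\ge\Phi(-\delta/2)$.

For an estimate $\tilde T_n$, apply the same test with $\tilde S_n^2=V(\hat\lambda)-\tilde T_n$. The gap between $a'$ and $a$ absorbs the remainder in 2.1a).

Finally let $a'\downarrow a$ and $\ell\to2a/[(4m+1)\rho^2]$. Then $\delta/2\to z$ by (4.4). ∎

*Proof of Theorem 1.1b).* Write $R_n[f]$ to show the dependence of $R_n$ on $f$. For $i=1,2,\dots$ define
$$\mathcal O_i=\bigcup_{n\ge i}\ \bigcup_{x>0}\big\{f\in\mathcal W:\ R_n[f]>ix,\ \ P_f(|\tilde T_n|>x)<1/i\big\}.$$
The function $R_n[f]^{1/2}$ is Lipschitz in $\|\cdot\|_n$. Because $F_n$ has a density, $P_f$ is continuous in $f$ for total variation. So $\mathcal O_i$ is open in $W_2^m$.

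To show that it is dense, it suffices to approximate a given $f_0\in\mathcal S\cap\mathcal W$. By consistency and Lemma 3.3, there is an $M$ with $P_0(|\tilde T_n|>Mr_n)\to0$. For any fixed $a$ and $\ell$, Lemma 5.1 and Cauchy–Schwarz give $P_1(|\tilde T_n|>Mr_n)\to0$. Hence for every large $n$ there is an $\varepsilon$ with
$$P_{f_0+h_\varepsilon}(|\tilde T_n|>Mr_n)<1/i.\tag{5.2}$$

We next bound the risk at $f_0+h_\varepsilon$ from below. Let $\mathcal J=\{j:\ell r_n\mu_j\ge1/2\}$. The eigenvalue asymptotics in the proof of Lemma 3.1 give $\sum_{\mathcal J}\theta_j^2\ge2c_mar_n$ for large $n$, where $c_m>0$ depends only on $m$. If $j\in\mathcal J$ and $\lambda\ge\ell r_n$, then $1-a_j\ge1/3$. So (3.5) with $\lambda=\ell r_n$ shows that
$$\sum_{j\in\mathcal J}\langle f_0,\varphi_j\rangle_n^2=O(r_n^2).$$
For $\lambda\ge\ell r_n$, the squared bias at $f_0+h_\varepsilon$ is therefore at least $c_mar_n/9$. For $\lambda<\ell r_n$, the variance is at least $cd_n^2/n=cd_nr_n$. Thus for large $n$,
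$$R_n[f_0+h_\varepsilon]\ge c_mar_n/9.\tag{5.3}$$

First choose $a>9iM/c_m$. By (5.2) and (5.3), $f_0+h_\varepsilon\in\mathcal O_i$ for large $n$, whatever fixed $\ell$ is used. Then choose $\ell$ large. By (5.1), this makes the $W_2^m$ norm of $h_\varepsilon$ as small as we wish for large $n$. So $\mathcal O_i$ is dense.

By Baire's theorem, $\bigcap_i\mathcal O_i$ is a dense $G_\delta$ set. At each of its points $\tilde T_n/R_n\to0$ in probability along a subsequence. Since $T_n/R_n\to1$ by Lemma 3.3, the same is true of $\tilde T_n/T_n$. ∎

## Appendix

**Lemma A.1.** *Let $F$ be nondegenerate, with mean zero, a finite fourth moment and $\mathcal I<\infty$. Then $F_n=F*N(0,L^{-2})$ satisfies (F1) and (F3). The constant sequence $F_n=F$ satisfies them if $F$ is normal, logistic or double exponential.*

*Proof.* Condition (F1) is clear. Let $p$ be the density of $X=e+\tau Z$, where $e$ has law $F$ and $Z$ is an independent standard normal variable. With $s=y/\tau$,
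$$\frac{p(X-y)-p(X)+yp'(X)}{p(X)}=E\big[\exp(sZ-s^2/2)-1-sZ\ \big|\ X\big].$$
By Jensen's inequality, the integral in (F3) is at most $\exp(s^2)-1-s^2\le s^4$ when $|s|\le1$. Taking $\tau=1/L$ gives the required bound.

Conditioning on $Z$ in (1.1) shows that $\mathcal I(F_n)\le\mathcal I$. Also $\liminf\mathcal I(F_n)\ge\mathcal I$, since (1.1) is a supremum of weakly continuous functionals. Thus (F3) holds.

The same computation with $e=0$ and $\tau$ fixed covers the normal law. For the logistic law, $\log p$ has bounded first and second derivatives, so
$$p(x-y)/p(x)-1+yp'(x)/p(x)=O(y^2)$$
uniformly in $x$. For the double exponential law this holds when $|x|>|y|$, and the expression is $O(|y|)$ on the remaining interval. In both cases the integral is $O(|y|^3)$. ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

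Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 271–288.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* 24, 375–382.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6, 290–323.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35, 667–679.

Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415–419.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

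Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* 12, 410–428.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Naimark, M. A. (1967). *Linear Differential Operators, Part I.* Ungar, New York.

Nychka, D. (1986). The mean posterior variance of a smoothing spline and a consistent estimate of the mean squared error. Institute of Statistics Mimeograph Series 1688, North Carolina State University.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

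Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. arXiv:1504.07972.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* 13, 970–983.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.
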